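\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\par\noindent{\bf Proof}\quad}{\hfill$\Box$\par\medskip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LF}{L^2_{\mathcal F}}

\title{A Short Proof of the Li--Nie--Wu Well-Posedness Criterion\\ for Stochastic Singular Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}\quad
For $C=0$ and for $C=A$, Li, Nie and Wu determined when the square, constant-coefficient system $d(Ex)=(Ax+Bu)dt+(Cx+Du)dW$ has a unique solution for every square-integrable control. We give a short proof of their theorem, valid for all $C=cA$ with $c$ real, which uses neither the Kronecker canonical form nor Wong sequences. The idea is to test the equation with a control supported on a nowhere dense set of positive measure. The same test proves their criterion for strongly regular systems with arbitrary $C$, provided that solvability is required for all consistent initial values. An example shows that this last criterion is not necessary for a single fixed initial value.

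\vspace{2mm}\noindent\textbf{Keywords.}\quad
Singular system, well-posedness, stochastic differential-algebraic equation, regular pencil, fat Cantor set.

\vspace{2mm}\noindent\textbf{AMS subject classification.} 60H10, 34A09, 93E03

\section{Introduction}
Singular systems couple differential equations with algebraic constraints, and they have been part of control theory since the work of Rosenbrock \cite{R}. The basic deterministic model is
\[
E\dot x(t)=Ax(t)+Bu(t),
\]
where the matrices are constant and $E$ is square but not invertible. For smooth controls and consistent initial values, unique solvability amounts to regularity of the pencil $A+\lambda E$, see \cite{Dai,KM}. For controls that are only square integrable, regularity is not enough.

\begin{example}
The system $\dot x_2=x_1$, $0=x_2+u$ has a regular pencil. Let $u$ be the indicator of a closed nowhere dense set of positive measure. The first equation makes $x_2$ continuous, and the second makes it vanish on a dense set. Thus $x_2\equiv0$, which contradicts the second equation. There is no solution.
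\end{example}

The point of this paper is that such controls detect every obstruction to existence for the stochastic system
\begin{equation}\label{sde}
\left\{\begin{aligned}
&d(Ex(t))=[Ax(t)+Bu(t)]dt+[Cx(t)+Du(t)]dW(t),\quad t\in[0,T],\\
&Ex(0)=x_0.
\end{aligned}\right.
\end{equation}
Here $E,A,C\in\R^{n\times n}$, $B,D\in\R^{n\times r}$, $x_0\in\R^n$, and $W$ is a one-dimensional Brownian motion.

Alabert and Ferrante \cite{AF} studied singular equations with additive noise, and Huang and Mao \cite{HM} gave sufficient conditions for the well-posedness of systems with Markovian switching. Li, Nie and Wu \cite[Theorems 3.1 and 3.3]{LNW} found necessary and sufficient conditions for \eqref{sde} to be uniquely solvable for every square-integrable control when $C=0$ or $C=A$. They pass to the Kronecker canonical form and examine its five types of blocks, two of them row by row with their matrix symmetric technique. They also treat arbitrary $C$ under an assumption called strong regularity \cite[Theorem 3.2]{LNW}.

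The closest later work is that of Li, Wang and Wu \cite{LWW}. They obtain a criterion for arbitrary $C$, allowing rectangular matrices and Poisson jumps, and recover the case $C=0$ in their Corollary 3.10. Their necessity proof builds matrices $L_0,L_1,\dots$ by induction along a generalized Wong sequence of subspaces. At each level, constant controls give a candidate matrix, and step controls show that it can be corrected, because $Ex$ cannot jump at a fixed time.

We also play a discontinuous control against the continuity of $Ex$. Our control, however, is zero on a dense open set. Hence only the uncontrolled equation has to be analysed, and continuity does the rest. The contributions are as follows.
\begin{itemize}
\item Theorem \ref{main} is the criterion for $C=cA$, $c\in\R$, and any fixed $x_0$. It contains Theorems 3.1 and 3.3 of \cite{LNW} in full. A sum of exponentials shows that uniqueness forces regularity, and the test control then gives the conditions on $x_0$, $B$ and $D$ simultaneously.
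\item Theorem \ref{reg} treats a regular pencil and arbitrary $C$. It proves Theorem 3.2 of \cite{LNW} when solvability is required for all consistent initial values. For one fixed initial value, one of the conditions of that theorem is not necessary (Example \ref{counter}), and we give its exact replacement.
\item For Brownian noise and arbitrary constant coefficients, the same test replaces the inductive construction of \cite{LWW} by evaluation at a single point (Theorem \ref{general}). That criterion is theirs, and the other proofs do not use it.
\end{itemize}
The supporting tools are classical. Lemma \ref{weier} and its proof follow \cite[Chapter XII]{G}. The sum of exponentials is a stochastic version of an argument in \cite[Chapter 2]{KM}. Lemma \ref{nil} is the usual back substitution in a nilpotent block \cite{Dai,LNW}, written without coordinates. Nowhere dense sets of positive measure go back to Smith, Volterra and Cantor, but we have not seen them used for this problem. We do not revisit the optimal control results of \cite{LNW,LWW}.

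Section 2 fixes the notion of solution and the test controls. Section 3 proves the well-posedness criteria, Section 4 gives the example, and Section 5 concludes. The appendix deals with arbitrary coefficients.

\section{Notations and preliminaries}
Fix $T>0$ and a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ satisfying the usual conditions, on which $W$ is an $\mathcal F_t$-Brownian motion. We use the following conventions.
\begin{itemize}
\item $\LF$ is the space of progressively measurable processes $f$, of the appropriate dimension, with $\mathbb E\int_0^T|f|^2dt<\infty$. A \emph{control} is an $\R^r$-valued element of $\LF$.
\item Relations between processes hold $dt\otimes d\mathbb P$-a.e. For an interval $J\subset[0,T]$ of positive length, ``on $J$'' means a.e.\ on $J\times\Omega$. We write $Y\equiv0$ if almost surely $Y(t)=0$ for all $t\in[0,T]$.
\item An \emph{It\^o process} is a continuous process $Y(t)=y_0+\int_0^ta\,ds+\int_0^tb\,dW$ with drift $a\in\LF$ and diffusion $b\in\LF$.
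\end{itemize}

\begin{definition}\label{sol}
A process $x\in\LF$ is a solution of \eqref{sde} if $Ex=Y$, where
\begin{equation}\label{Y}
Y(t)=x_0+\int_0^t(Ax+Bu)\,ds+\int_0^t(Cx+Du)\,dW.
\end{equation}
Uniqueness means uniqueness in $\LF$.
\end{definition}
This is the notion used in \cite{LNW} and spelled out in \cite[Definition 2.4]{LWW}. Requiring $Ex(t)=Y(t)$ at every $t$ changes nothing: replace $x$ by the a.e.\ equal process $x+E^\dagger(Y-Ex)$, where $E^\dagger$ is the pseudoinverse. We take for granted that a \emph{normal} linear SDE, that is, one with $E=I$, with constant coefficients, deterministic initial value and inhomogeneous terms in $\LF$, has exactly one solution \cite[Chapter 1]{YZ}.

\begin{definition}
The pencil $A+\lambda E$ is regular if $\det(A+\lambda E)$ is not the zero polynomial.
\end{definition}

\begin{lemma}[Weierstrass form]\label{weier}
If the pencil is regular, there are invertible $M,N\in\R^{n\times n}$ and an integer $0\le h\le n$ such that
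\begin{equation}\label{form}
MEN=\diag(I_h,G),\qquad MAN=\diag(A_1,I_{n-h}),
\end{equation}
where $G$ is a direct sum of upper triangular nilpotent Jordan blocks.
\end{lemma}
\begin{proof}
Choose $\lambda\in\R$ with $A+\lambda E$ invertible. Left multiplication by its inverse turns $(E,A)$ into a pair $(F,I-\lambda F)$. Since $\R^n=\im F^n\oplus\ker F^n$, a similarity turns $F$ into $\diag(F_1,F_0)$ with $F_1$ invertible and $F_0$ nilpotent. Now multiply on the left by $\diag(F_1^{-1},(I-\lambda F_0)^{-1})$. This gives \eqref{form} with the nilpotent matrix $G=(I-\lambda F_0)^{-1}F_0$, which a similarity in the second block puts in Jordan form.
\end{proof}

The next lemma is the uniqueness of the semimartingale decomposition, cf.\ \cite[Chapter IV]{RY}.
\begin{lemma}\label{ito}
If an It\^o process vanishes on an interval $J$, so do its drift and its diffusion.
\end{lemma}
\begin{proof}
By Fubini's theorem and continuity, almost every path vanishes at every point of $J$. The quadratic variation $\int_J|b|^2dt$ is therefore zero. Hence $\int_s^ta\,d\tau=0$ for all $s,t\in J$, and $a=0$ on $J$.
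\end{proof}

Finally, enumerate the rationals of $(0,T)$ as $q_1,q_2,\dots$, and choose open intervals $J_i\subset(0,T)$ containing $q_i$, of length at most $2^{-i-1}T$. We call them the \emph{gaps}. The set $K=[0,T]\setminus\bigcup_iJ_i$ has measure at least $T/2$. The gaps are countably many and their union is dense, so
\begin{equation}\label{dense}
\text{a continuous process $Y$ that vanishes on every gap satisfies $Y\equiv0$.}
\end{equation}
\begin{definition}
The test controls are the deterministic controls $u(t)=\mathbf 1_K(t)e$ with $e\in\R^r$.
\end{definition}

\section{The well-posedness of singular linear SDE}
Whenever $M$ and $N$ are as in Lemma \ref{weier}, we write
\begin{equation}\label{blocks}
MB=\begin{pmatrix}B_1\\B_2\end{pmatrix},\quad
MD=\begin{pmatrix}D_1\\D_2\end{pmatrix},\quad
MCN=\begin{pmatrix}C_{11}&C_{12}\\C_{21}&C_{22}\end{pmatrix},\quad
Mx_0=\begin{pmatrix}x_{10}\\x_{20}\end{pmatrix}.
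\end{equation}
With $x=N\binom{x_1}{x_2}$ and $\sigma=C_{21}x_1+C_{22}x_2+D_2u$, equation \eqref{sde} is equivalent to
\begin{subequations}
\begin{align}
dx_1&=(A_1x_1+B_1u)dt+(C_{11}x_1+C_{12}x_2+D_1u)dW,\qquad x_1(0)=x_{10},\label{dyn}\\
Gx_2&=Y_2,\qquad\text{where}\quad Y_2(t)=x_{20}+\int_0^t(x_2+B_2u)\,ds+\int_0^t\sigma\,dW.\label{alg}
\end{align}
\end{subequations}

\begin{lemma}\label{nil}
If \eqref{alg} holds and $GB_2u=0$ on an interval $J$, then $x_2=-B_2u$ and $Y_2=0$ on $J$.
\end{lemma}
\begin{proof}
The drift of $Y_2$ is $z=x_2+B_2u$, and $Y_2=Gz$ on $J$. If $G^{k+1}z=0$ on $J$ for some $k\ge0$, then $G^kY_2$ vanishes on $J$, and by Lemma \ref{ito} so does its drift $G^kz$. Since $G$ is nilpotent, descending in $k$ gives $z=0$ on $J$.
\end{proof}

\subsection{The case of $C=cA$}
Let $C=cA$ with $c\in\R$, fix $x_0$, and suppose that \eqref{sde} has a unique solution for every control. We derive the necessary conditions in two steps.
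\begin{enumerate}
\item \emph{Uniqueness forces regularity.} Suppose that the pencil is not regular. For $j=0,1,\dots,n$, choose $v_j\in\R^n\setminus\{0\}$ with $Av_j=jEv_j$. These $n+1$ vectors satisfy a nontrivial relation $\sum_j\alpha_jv_j=0$. Let $\phi_j$ solve $d\phi_j=j\phi_j(dt+c\,dW)$, $\phi_j(0)=1$, and put $\hat x=\sum_j\alpha_j\phi_jv_j$. Then
\[
d(E\hat x)=A\hat x\,dt+cA\hat x\,dW,\qquad \hat x(0)=0.
\]
The mean $\mathbb E\hat x(t)=\sum_j\alpha_j\exp(jt)v_j$ is a nonzero polynomial in $\exp(t)$, so $\hat x\ne0$ in $\LF$. Adding $\hat x$ to a solution gives a second one, a contradiction. Thus Lemma \ref{weier} applies.

\item \emph{Existence forces the remaining conditions.} Take a solution for a test control $u=\mathbf 1_Ke$. On each gap $u=0$, so $Y_2=0$ there by Lemma \ref{nil}. By \eqref{dense}, $Y_2\equiv0$. Its initial value, drift and diffusion therefore vanish, and we obtain
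\begin{equation}\label{test}
x_{20}=0,\qquad x_2=-B_2u,\qquad \sigma=0,\qquad GB_2u=-Y_2=0.
\end{equation}
Since $C=cA$, we have $\sigma=cx_2+D_2u=(D_2-cB_2)u$. As $K$ has positive measure and $e$ is arbitrary, $GB_2=0$ and $D_2=cB_2$.
\end{enumerate}

\begin{theorem}\label{main}
Let $C=cA$ with $c\in\R$, and let $x_0\in\R^n$. Equation \eqref{sde} has a unique solution for every control if and only if there are invertible $M,N\in\R^{n\times n}$ satisfying \eqref{form}, with $G$ a direct sum of upper triangular nilpotent Jordan blocks, such that, in the notation \eqref{blocks},
\begin{equation}\label{cond}
x_{20}=0,\qquad GB_2=0,\qquad D_2=cB_2.
\end{equation}
\end{theorem}
\begin{proof}
Steps 1 and 2 prove necessity. Conversely, assume \eqref{form} and \eqref{cond}, and let $u$ be any control. Lemma \ref{nil} with $J=[0,T]$ shows that the only candidate for $x_2$ is $-B_2u$. It satisfies \eqref{alg}, because it makes both $Gx_2$ and $Y_2$ zero. What remains is the normal linear SDE \eqref{dyn}, which has exactly one solution.
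\end{proof}

\begin{remark}
A nilpotent Jordan block shifts rows up by one. So $GB_2=0$ says that, within each Jordan block, all rows of $B_2$ except the first are zero. This is how the condition is written in \cite{LNW}. Theorem 3.1 of that paper is the case $c=0$, where $D_2=0$, and Theorem 3.3 is the case $c=1$, where $D_2=B_2$.
\end{remark}

\subsection{The case of a regular pencil and arbitrary $C$}
For general $C$, well-posedness does not imply regularity \cite[Example 3.1]{LNW}. We now assume regularity and fix any $M,N$ as in Lemma \ref{weier}. Call $x_0$ \emph{consistent} if $x_{20}=0$. For a control $u$, let $y^u$ solve the normal linear SDE
\[
dy=(A_1y+B_1u)dt+[C_{11}y+(D_1-C_{12}B_2)u]dW,\qquad y(0)=x_{10}.
\]

\begin{theorem}\label{reg}
Let the pencil be regular and let $C$ be arbitrary.
\begin{itemize}
\item[\rm(i)] For a given $x_0$, equation \eqref{sde} has a solution for every control if and only if
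\begin{equation}\label{cond2}
x_{20}=0,\qquad GB_2=0,\qquad D_2=C_{22}B_2,
\end{equation}
and $C_{21}y^u\equiv0$ for every control $u$. The solution is then unique, with $x_1=y^u$ and $x_2=-B_2u$.
\item[\rm(ii)] Equation \eqref{sde} has a unique solution for every control and every consistent $x_0$ if and only if
\begin{equation}\label{cond3}
GB_2=0,\qquad D_2=C_{22}B_2,\qquad C_{21}=0.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
(i) Suppose that every control has a solution. The derivation of \eqref{test} in Step 2 did not use the form of $C$. It gives $x_{20}=0$, $GB_2=0$ and, for each test control,
\[
0=\sigma=C_{21}x_1+(D_2-C_{22}B_2)u.
\]
By \eqref{dyn} we may take $x_1$ continuous. Then $C_{21}x_1$ vanishes on the gaps, hence identically by \eqref{dense}. Thus $D_2=C_{22}B_2$, and \eqref{cond2} is necessary.

Now assume \eqref{cond2} and let $u$ be any control. By Lemma \ref{nil} and \eqref{dyn}, the only candidate is $x_2=-B_2u$, $x_1=y^u$. For this candidate \eqref{alg} reads $0=\int_0^tC_{21}y^u\,dW$, which holds exactly when $C_{21}y^u\equiv0$.

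(ii) Apply (i). At $t=0$ the identity $C_{21}y^u\equiv0$ gives $C_{21}x_{10}=0$, so it holds for all $u$ and all $x_{10}\in\R^h$ exactly when $C_{21}=0$.
\end{proof}

\begin{remark}\label{cons}
By (i) with $B$, $C$ and $D$ zero, $x_0$ is consistent exactly when $d(Ex)=Ax\,dt$, $Ex(0)=x_0$ has a solution. Consistency therefore does not depend on the choice of $M$ and $N$.
\end{remark}

\begin{remark}
Strong regularity in \cite{LNW} means \eqref{form} together with $GB_2=0$. Here the latter is derived instead of assumed. The conditions of \cite[Theorem 3.2]{LNW} are \eqref{form}, \eqref{cond3} and $x_{20}=0$. Part (ii) proves that theorem when it is read as a statement about all consistent initial values. If it is read for one fixed $x_0$, part (i) gives its sufficiency and the necessity of every condition except $C_{21}=0$. The next section shows that this exception cannot be removed.
\end{remark}

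\section{Example}
\begin{example}\label{counter}
Let $e_1,e_2,e_3$ be the standard basis of $\R^3$, let $r=1$, and take
\[
E=\diag(1,1,0),\quad A=\diag(0,0,1),\quad B=e_1,\quad C=e_3e_2^{\mathrm T},\quad D=0.
\]
With $M=N=I_3$ we have $h=2$ and $G=0$. So the system is strongly regular, and $e_1$ and $e_2$ are consistent. For $x=(\xi_1,\xi_2,\xi_3)^{\mathrm T}$ the equations are
\[
d\xi_1=u\,dt,\qquad d\xi_2=0,\qquad 0=\xi_3\,dt+\xi_2\,dW,
\]
and the last one says that $\xi_2=\xi_3=0$. For $x_0=e_1$, every control has the unique solution $x(t)=(1+\int_0^tu\,ds)e_1$. For $x_0=e_2$ there is no solution. By Theorem \ref{reg}(ii) and Remark \ref{cons}, no choice of $M,N$ satisfies \eqref{form} and \eqref{cond3}, although the system is well posed at $x_0=e_1$.
\end{example}

\section{Conclusions}
For a regular pencil, the algebraic part of $Ex$ is continuous and vanishes on every interval where the control is switched off. A control that is switched off on a dense open set, but not almost everywhere, therefore reveals all the algebraic conditions at once. With a sum of exponentials to establish regularity, this proves the criterion of Li, Nie and Wu for $C=0$ and $C=A$, and more generally for $C=cA$.

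\appendix
\section{Appendix: arbitrary coefficients}
For a direct comparison with \cite{LWW}, we prove the criterion of their Theorem 3.7(a),(b) in the case without jumps. The proof does not use that $E$ is square. The converse in (a) and the proof of (b) follow theirs; the simplification is in the necessity part of (a).

Let $\mathcal V$ be the sum of all subspaces $\mathcal S\subset\R^n$ with $A\mathcal S+C\mathcal S\subset E\mathcal S$. Then $A\mathcal V+C\mathcal V\subset E\mathcal V$. By projecting onto an orthogonal complement, we may use Lemma \ref{ito} and \eqref{dense} with ``lies in a given subspace'' in place of ``vanishes''.

\begin{theorem}[Li, Wang and Wu]\label{general}
Let the constant coefficients of \eqref{sde} be arbitrary.
\begin{itemize}
\item[\rm(a)] For a given $x_0$, there is a solution for every control if and only if $x_0\in E\mathcal V$ and some $L\in\R^{n\times r}$ satisfies $EL=0$ and $\im(AL+B)+\im(CL+D)\subset E\mathcal V$.
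\item[\rm(b)] There is at most one solution for each $x_0$ and each control if and only if $\mathcal V\cap\ker E=\{0\}$.
\end{itemize}
\end{theorem}
\begin{proof}
We first claim that a solution lies in $\mathcal V$ on every interval $J$ on which $u=0$. Let $\mathcal S$ be a subspace of least dimension with $x\in\mathcal S$ on $J$. The process $Y$ of \eqref{Y} lies in $E\mathcal S$ on $J$, and by Lemma \ref{ito} so do $Ax$ and $Cx$. By minimality, $\{v\in\mathcal S:Av,Cv\in E\mathcal S\}=\mathcal S$. Hence $\mathcal S\subset\mathcal V$.

(a) Take a solution for $u=\mathbf 1_Ke_i$, where $e_i$ is the $i$th basis vector of $\R^r$. Then $Y\in E\mathcal V$ on the gaps, hence at all times. Thus $x_0\in E\mathcal V$ and, by Lemma \ref{ito},
\[
Ex,\quad Ax+Bu,\quad Cx+Du\ \in E\mathcal V\qquad\text{a.e.}
\]
Choose one point $(t,\omega)\in K\times\Omega$ where this holds, and $v\in\mathcal V$ with $Ev=Ex(t,\omega)$. The vector $x(t,\omega)-v$ serves as the $i$th column of $L$.

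Conversely, let $R:E\mathcal V\to\mathcal V$ be a linear right inverse of $E$, and let $\kappa\in\mathcal V\cap\ker E$. Substituting $x=RY+\kappa+Lu$ in \eqref{Y} gives a normal linear SDE for $Y$ in the space $E\mathcal V$. Its solution satisfies $Ex=Y$, so $x$ solves \eqref{sde}.

(b) By linearity it suffices to consider $x_0=0$ and $u=0$. The last construction then needs no $L$, and gives a solution with $x-REx=\kappa$. This solution is nonzero if $\kappa\ne0$. If instead $\mathcal V\cap\ker E=\{0\}$, the claim shows that every solution satisfies $x=RY$. So $Y$ solves a homogeneous normal linear SDE with $Y(0)=0$, and $x=0$.
\end{proof}

\end{document}
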